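# Pseudo-Random Fields for Sketching Balls and Circular-Arc Polygons

Claude

*Autonomous unpublished manuscript*

An AMS-sketch can absorb an interval or an axis-parallel box in polylogarithmic time when its random variables are fast range-summable. Spatial objects are seldom boxes. In this paper we extend fast range-summation to curved regions measured by volume: balls in any fixed dimension, and planar regions bounded by line segments and circular arcs, both given by $n$-bit rational data. Our specific contributions are: (a) we construct a complex-valued pseudo-random field, with an $O(n+t)$-bit seed, whose integral over such a region is computable in time polynomial in $n+t$ and with error $2^{-t}$ per ball or boundary edge, (b) we prove that the field meets the AMS variance bound, up to exponentially small terms, for all real linear combinations of these regions, (c) we obtain streaming estimators for overlap joins and for the symmetric difference of two maps, the latter with relative error, using as many counters as for point updates, (d) we show that if disks are measured by counting grid points, relative error is unattainable in polynomial time even for two disks, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

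Categories and Subject Descriptors: H.2.4 [**Database Management**]: Systems—*Query processing*; G.3 [**Probability and Statistics**]: Random number generation

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Sketches, spatial data, fast range-summation, theta series

## 1. INTRODUCTION

AMS-sketches [Alon et al. 1996] summarize a relation by its inner product with a pseudo-random vector. When a tuple stands for a whole region, an update has to add up all the random variables in that region. [Rusu and Dobra 2007] studied which generators make this fast for intervals, with spatial joins and selectivity estimation as applications. They also observed that the variance of the estimator matters more than the degree of independence of the generator.

Their land-cover datasets point to a larger question: which *shapes* can be sketched? The known generators rely on decompositions into dyadic intervals or boxes. Approximating a fixed disk to within area $2^{-t}$ takes exponentially many boxes, and even exponentially many triangles. A coarse approximation does not help when large objects nearly cancel, as they do when two versions of a map are compared.

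We show that circles and spheres can be sketched directly. More specifically, our contributions are:

—We give a generating scheme that is fast range-summable over balls in any fixed dimension $d\ge2$. For $d=2$ the same scheme handles every polygon whose edges are segments or circular arcs with rational data. To our knowledge, no relative-error second moment sketch with polylogarithmic space and update time was known for signed combinations of disks.

—We prove that the scheme has the AMS variance guarantee, up to exponentially small terms, however many regions are combined and however much they cancel.

—We prove that measuring regions by volume is essential. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no generator on the grid with the AMS guarantee is fast range-summable over disks.

The construction attaches the random variables to frequencies. The Fourier transform of a ball with center $c$ and radius $r$ oscillates with the phases $\theta\cdot c\pm r|\theta|$. We use a quadratic substitution $\theta=\theta(m)$ for which $|\theta|$ is also quadratic in $m$. Every such phase then becomes a quadratic form. The random variables are quadratic phases too, so the sketch of a region becomes a short combination of theta series, which can be evaluated quickly.

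Section 2 states the problem and the main theorem. Section 3 defines the scheme. Section 4 contains the summation algorithm and the negative result. Section 5 analyzes the estimator, and Section 6 concludes.

## 2. PRELIMINARIES

The dimension $d\ge2$ is fixed. All implied constants and polynomials may depend on $d$. We write $e(u)=e^{2\pi iu}$ and $\hat f(\theta)=\int f(y)e(\theta\cdot y)\,dy$. Norms and inner products are those of $L^2$ or $\ell^2$. Running times count bit operations, and complex powers use the principal branch.

### 2.1 AMS-Sketches

Let $r,s$ be frequency vectors and let the $\xi_x$ be 4-wise independent signs. The product of $\sum r_x\xi_x$ and $\sum s_x\xi_x$ has mean $\langle r,s\rangle$ and variance at most $2\|r\|^2\|s\|^2$ [Alon et al. 2002]. A median of averages of $O(\epsilon^{-2}\log\frac1\delta)$ copies has error at most $\epsilon\|r\|\|s\|$ with probability $1-\delta$. For $r=s$ this is a relative error.

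### 2.2 Sketch Applications

A relation consisting of regions $K_j$ with weights $c_j$ has the frequency function $f=\sum_jc_j1_{K_j}$.

2.2.1 *Size of Overlap Joins.* If $g=\sum_kc'_k1_{K'_k}$ is a second relation, then
$$\langle f,g\rangle=\sum_{j,k}c_jc'_k\operatorname{vol}(K_j\cap K'_k).$$
This is the size of the join on location, in which each pair counts by its overlap. When $g$ is the indicator of a query region, it is the selectivity of that region.

2.2.2 *Difference of Two Maps.* Suppose each of two maps consists of regions with disjoint interiors. Give the regions of one map weight $1$ and those of the other weight $-1$. Then $\|f\|^2$ is the volume of the symmetric difference. This is a geometric version of the $L^1$-difference problem of [Feigenbaum et al. 2002].

### 2.3 Problem Formulation

A rational is *$n$-bit* if its numerator and denominator have absolute value at most $2^n$.

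*Definition 2.1.* For $d\ge3$, an **$n$-bit region** is a ball in $[0,1]^d$ with $n$-bit center and squared radius. We count it as having one edge. For $d=2$, it is a region in $[0,1]^2$ bounded by finitely many disjoint simple closed curves made of **edges**. An edge is one of the following:

- a segment with $n$-bit endpoints;
- a circular arc with $n$-bit endpoints and center;
- a full circle with $n$-bit center and squared radius.

Each edge comes with the side on which the region lies. We denote by $V_n$ the real linear span in $L^2$ of the indicators of all $n$-bit regions.

THEOREM 2.2. *Fix $d\ge2$. For all $n,t\ge1$ there are functions $\Xi_S:\mathbb R^d\to\mathbb C$, indexed by seeds $S$ of $O(n+t)$ bits, such that the sketch $X(f)=\int f\,\Xi_S$ has the following properties.*

(1) *For every seed and every $n$-bit region $K$ with $k$ edges, $X(1_K)$ can be computed deterministically, with error at most $k2^{-t}$, in time $k\cdot\mathrm{poly}(n+t)$.*

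(2) *For a uniform seed and all $f,g\in V_n$, the estimator $Z=\operatorname{Re}\big(X(f)\overline{X(g)}\big)$ satisfies*
$$|E[Z]-\langle f,g\rangle|\le2^{-t}\|f\|\|g\|,\qquad \operatorname{Var}(Z)\le(1+2^{-t})^2\|f\|^2\|g\|^2 .$$

A complex counter is two real counters, so (2) matches the bound for the average of two ordinary AMS estimators. Part (1) is proved in Section 4.5 and part (2) in Section 5.2.

### 2.4 Existing Solutions

For intervals there are the EH3 scheme [Feigenbaum et al. 2002; Rusu and Dobra 2007], the Reed-Muller scheme [Calderbank et al. 2005], and dyadic mappings [Das et al. 2004]. For axis-parallel boxes, [Tirthapura and Woodruff 2012] estimate frequency moments and [Meng et al. 2023] range-sum Gaussian variables.

The closest result we know for curved objects is that of [Bhore et al. 2026], who estimate the volume of a union of convex bodies under insertions and deletions. They enumerate sampled grid points inside each body. Such enumeration is too slow for our problem, where the support of $f$ can be exponentially smaller than every region in the stream.

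## 3. GENERATING SCHEME

### 3.1 Quadratic Coordinates

For $m\in\mathbb R^d$ define
$$\theta(m)=\big(m_1^2-m_2^2-\dots-m_d^2,\ 2m_1m_2,\ \dots,\ 2m_1m_d\big),\qquad J(m)=2^{d-1}|m_1|^{d-2}|m|^2 .$$
In the plane this is complex squaring, the substitution of [Levi-Civita 1920] for the Kepler problem. Our use of it was suggested by the classical identification of planar waves with the oscillator representation, which goes back to [Dirac 1963].

PROPOSITION 3.1. *We have $|\theta(m)|=|m|^2$, and $\int F(\theta)\,d\theta=\int F(\theta(m))J(m)\,dm$ for every integrable $F$.*

PROOF. The first identity follows by expansion. The map sends $\{m_1>0\}$ bijectively onto the complement of a ray, with inverse $m_1=((|\theta|+\theta_1)/2)^{1/2}$, $m_j=\theta_j/(2m_1)$. Its Jacobian there is $2^dm_1^{d-2}|m|^2=2J(m)$. Finally, $\theta(-m)=\theta(m)$. □

### 3.2 The Grid

Let $\ell=C(n+t)$, where $C$ is a sufficiently large even integer depending on $d$. No implied constant or polynomial in an estimate below depends on $C$ when that estimate is expressed in terms of $\ell$ or $R$. Put
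$$R=2^\ell,\qquad \mu=R^{-4d-3},\qquad N=R^{4d+5},\qquad I=\{-N,\dots,N-1\}^d .$$
With $\sigma=(R^{-1},R^{-2},\dots,R^{-d})$, let $m_x=\mu(x+\sigma)$ for $x\in\mathbb Z^d$, and let $G=\{m_x:x\in I\}$. Thus $G$ has one point in each cell of side $\mu$ of the cube $[-R^2,R^2)^d$. On $G$,
$$\mu/R\le|m_1|\le|m|\le\sqrt d\,R^2. \tag{1}$$

The shift $\sigma$ keeps the grid away from the singularities of the formulas in Section 4. For $d=2$, call a unit vector *admissible* if it is parallel or perpendicular to the difference of two distinct $n$-bit points.

PROPOSITION 3.2. *If $d=2$ and $u$ is admissible, then $|\theta(m)\cdot u|\ge R^{-O(1)}$ on $G$.*

PROOF. Rescale $u$ by a factor $2^{O(n)}$ to an integer vector. Then $\theta(m)\cdot u=am_1^2+bm_1m_2+cm_2^2$, where the integers $a,b,c$ are not all zero and are smaller than $R$ in absolute value. Write $x+\sigma=(A/R,B/R^2)$, with $A\equiv B\equiv1\pmod R$. The value of the form at $m_x$ is $\mu^2R^{-4}$ times the integer
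$$aA^2R^2+bABR+cB^2 .$$
If $c\ne0$, this is nonzero modulo $R$. If $c=0\ne b$, it is nonzero modulo $R^2$. Otherwise it equals $aA^2R^2\ne0$. □

### 3.3 The Scheme

Let $W=8N^2$. The seed consists of independent uniform elements $a_{jk},b_j$ of $\{0,\dots,W-1\}$, which is $O(\ell)$ bits. Define
$$\xi_x=e\Big(\frac1W\Big(\sum_{j\le k}a_{jk}x_jx_k+\sum_jb_jx_j\Big)\Big),\qquad w_x=\mu^{d/2}J(m_x)^{1/2}e^{-\pi|m_x|^2/R^2},$$
$$\Xi_S(y)=\sum_{x\in I}\xi_xw_x\,e(\theta(m_x)\cdot y).$$
Consequently
$$X(f)=\sum_{x\in I}\xi_x\,(\Phi f)_x,\qquad\text{where } (\Phi f)_x=w_x\hat f(\theta(m_x)). \tag{2}$$

## 4. FAST RANGE-SUMMATION

The sum (2) has exponentially many terms. We first show that Gaussians can be summed over a lattice. We then expand the transform of each edge into few Gaussians.

### 4.1 Theta Series

For a complex symmetric matrix $\tau$ with positive definite imaginary part, and $u,v\in\mathbb R^d$, let
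$$\vartheta(\tau;u,v)=\sum_{y\in\mathbb Z^d+u}\exp(\pi i\,y^T\tau y+2\pi i\,v\cdot y).$$
Such series are evaluated by Siegel reduction [Deconinck et al. 2004; Elkies and Kieffer 2025]. Repeated Poisson summation is also the basis of the algorithm of [Hiary 2011] for one-dimensional quadratic sums. The method below is therefore standard. We include a proof because we need a bit complexity bound for unreduced rational input.

LEMMA 4.1. *If $\operatorname{Re}\tau$, $\operatorname{Im}\tau$, $u$ and $v$ are rational, then $\vartheta(\tau;u,v)$ can be computed within $2^{-s}$ in time polynomial in $s$ and the input length.*

PROOF. Write $\tau=A+iY$. We use three transformations.

(i) For $U\in GL_d(\mathbb Z)$, we have $\vartheta(\tau;u,v)=\vartheta(U^T\tau U;U^{-1}u,U^Tv)$.

(ii) Let $B$ be a symmetric integer matrix with diagonal $\beta$. Since $x^TBx\equiv\beta\cdot x\pmod2$ on $\mathbb Z^d$,
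$$\vartheta(\tau;u,v)=e\big(-\tfrac12(u^TBu+\beta\cdot u)\big)\,\vartheta(\tau-B;\,u,\,v+Bu+\beta/2).$$

(iii) Split off the first coordinate, so that $u=(u_1,u')$ and $v=(v_1,v')$, and put
$$\tau=\begin{pmatrix}a&b^T\\ b&E\end{pmatrix},\qquad\tilde\tau=\begin{pmatrix}-1/a&b^T/a\\ b/a&E-bb^T/a\end{pmatrix}.$$
Poisson summation in that coordinate gives
$$\vartheta(\tau;u,v)=(-ia)^{-1/2}e(u_1v_1)\,\vartheta\big(\tilde\tau;(-v_1,u'),(u_1,v')\big).$$

In each round, use (i) to LLL-reduce $Y$ [Lenstra et al. 1982] and (ii) to make all $|A_{jk}|\le1/2$. Stop if $Y_{11}\ge1/2$. Otherwise $|a|^2<1/2$, and we apply (iii) and repeat.

To bound the work, consider the real quadratic form on $\mathbb Z^{2d}$
$$\Psi_\tau(p,q)=(\tau p+q)^*Y^{-1}(\tau p+q)=p^TYp+(Ap+q)^TY^{-1}(Ap+q).$$
Transformations (i) and (ii) change it by the unimodular substitutions $(Up,U^{-T}q)$ and $(p,q-Bp)$. For (iii), let
$$P=\begin{pmatrix}a&b^T\\0&\mathrm{Id}\end{pmatrix},\qquad \tilde P=\tilde\tau P=\begin{pmatrix}-1&0\\ b&E\end{pmatrix}.$$
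With $\tilde Y=\operatorname{Im}\tilde\tau$, direct multiplication gives
$$P^*\tilde YP=\frac{P^*\tilde P-\tilde P^*P}{2i}=Y,\qquad P^T(\tilde\tau p+q)=\tau\,(q_1,p')+(-p_1,q').$$
Hence $\det\tilde Y=\det Y/|a|^2$ and $\Psi_{\tilde\tau}(p,q)=\Psi_\tau((q_1,p'),(-p_1,q'))$. This is again a unimodular substitution.

A common denominator $\Delta$ for the matrix of the initial form is therefore one for all later forms. In particular, $\Delta Y^{-1}$ and $\Delta Y^{-1}A$ remain integer matrices. The positive integer $D=\det(\Delta Y^{-1})$ is unchanged by (i) and (ii), and is at least halved by each use of (iii). If $D_0$ is its initial value, there are at most $1+\log_2D_0$ rounds.

By Cramer's rule, the entries of $Y$ and $A$ lie in $D^{-1}\mathbb Z$. After reduction, $\prod_jY_{jj}\le2^{d^2}\det Y\le2^{d^2}\Delta^d$ and $Y_{jj}\ge1/D_0$. So the length of each reduced $\tau$ is bounded by one fixed polynomial in the input length, and the same follows for every $U$ and $B$. The vectors $u,v$ keep a fixed common denominator and gain polynomially many bits per round.

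At termination, LLL-reducedness and $Y_{11}\ge1/2$ imply $Y\succeq c_d\,\mathrm{Id}$ for a constant $c_d>0$. The accumulated multiplier has modulus at most $D_0^{1/4}$. It suffices to add the polynomially many terms with $|y|^2=O(1+s+\log D_0)$. □

### 4.2 Gaussian Expansions

The functions in this section may depend on rational parameters, such as the data of an edge or a quadrature node. Let $L$ be $\ell$ plus the length of these parameters. A constant is *computable* if it can be found within $2^{-s}$ in time $\mathrm{poly}(L+s)$.

*Definition 4.2.* An **atom** is a function $\exp(\pi i\,m^T\tau m+2\pi i\,v\cdot m)$ with $\tau$ symmetric, $\operatorname{Im}\tau\succeq0$ and $v$ real. A function $F:G\to\mathbb C$ is **expandable** if, given $s$, one can list in time $\mathrm{poly}(L+s)$ atoms $g_j$ and coefficients $c_j$, all with rational real and imaginary data, such that $|F-\sum c_jg_j|\le2^{-s}$ on $G$.

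Atoms have modulus at most 1 on all of $\mathbb R^d$. The time bound forces $\sum|c_j|\le2^{\mathrm{poly}(L+s)}$. Taking $s=0$ shows that an expandable function is bounded by $2^{\mathrm{poly}(L)}$ on $G$.

Our expansions come from the trapezoidal rule [Trefethen and Weideman 2014]. Its use for approximating powers by exponentials is well known; see [Beylkin and Monzón 2005]. Let $\Omega=\{z\neq0:|\arg z|<\pi/8\}$.

LEMMA 4.3. *Suppose $F$ is holomorphic on $\Omega$ and*
$$|F(z)|\le M\min(|z|^{1/4},|z|^{-1/4}). \tag{3}$$
*For an integer $T\ge1$ and $\rho=1+1/T$,*
$$\int_0^\infty F(z)\frac{dz}z=\ln\rho\sum_{|j|\le8T^2}F(\rho^j)+O(M2^{-T}).$$

PROOF. Put $h=\ln\rho\in[1/(2T),1/T]$. The function $F(e^u)$ has $L^1$ norm at most $8M$ on each horizontal line of the strip $|\operatorname{Im}u|<\pi/8$. Shifting the contour bounds its Fourier transform at $\omega$ by $8Me^{-\pi^2|\omega|/4}$. By Poisson summation, the infinite trapezoidal sum has error at most $16M/(e^{\pi^2/(4h)}-1)$. The omitted terms contribute at most $2M\int_{8T^2h}^\infty e^{-u/4}du\le8Me^{-T}$. □

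LEMMA 4.4. *The following functions are expandable.*

(a) *Atoms with computable data, and polynomials of bounded degree with computable coefficients.*

(b) *The sum and the product of two expandable functions.*

(c) *The integral $\int_0^\infty F(z,m)\,dz/z$, provided that $F(z,\cdot)$ is expandable with the rational $z>0$ as an additional parameter, and that for each $m\in G$ the function $F(\cdot,m)$ is holomorphic on $\Omega$ and satisfies (3) with $M=2^{\mathrm{poly}(L)}$.*

(d) *The power $(q(m)+iy)^\alpha$, where $\alpha$ is a fixed rational, $y$ is a rational parameter, and $q$ is a positive semidefinite quadratic form with computable coefficients, provided that $y\ne0$ or $q\ge2^{-\mathrm{poly}(L)}$ on $G$.*

PROOF. (a) Round the data, adding a small multiple of the identity to keep $\operatorname{Im}\tau\succeq0$. By (1), polynomially many bits suffice. For a polynomial, replace each coordinate by $\sin(2\pi\eta m_j)/(2\pi\eta)$, with $\eta=2^{-\mathrm{poly}(L+s)}$. This is a combination of two atoms and differs from $m_j$ by $O(\eta^2|m_j|^3)$. Then multiply out, noting that products of atoms are atoms.

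(b) Both functions are bounded by $2^{\mathrm{poly}(L)}$. Expand each with $s+\mathrm{poly}(L)$ bits of accuracy, and add or multiply the expansions.

(c) Apply Lemma 4.3 with $T=s+\mathrm{poly}(L)$. There are polynomially many nodes, each a rational of polynomial length. Expand $F(\rho^j,\cdot)$ at every node.

(d) Put $\zeta=q(m)+iy$, so that $|\zeta|\ge2^{-\mathrm{poly}(L)}$. After splitting off a nonnegative integer power of $\zeta$, we may assume $\alpha=-\nu$ with $\nu\ge1$. Take $\omega=e^{-i\pi/4}$ if $y\ge0$, and $\omega=e^{i\pi/4}$ otherwise. Then $|\arg(\omega\zeta)|\le\pi/4$, and
$$\zeta^{-\nu}=\frac{\omega^\nu}{\Gamma(\nu)}\int_0^\infty z^\nu e^{-z\omega\zeta}\frac{dz}z .$$
On $\Omega$ we have $|z^\nu e^{-z\omega\zeta}|\le|z|^\nu e^{-|z||\zeta|/3}$, which gives (3). For rational $z>0$, the function $e^{-z\omega q(m)}$ is an atom. The remaining factor $z^\nu e^{-iz\omega y}$ is a computable constant, since $\operatorname{Re}(i\omega y)\ge0$. Apply (c). □

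Each function below is built by a bounded number of applications of this lemma. From now on, $\theta$ stands for $\theta(m)$.

### 4.3 Balls

THEOREM 4.5. *If $K$ is a ball with rational center and positive rational squared radius, then $\hat1_K(\theta)$ is expandable.*

PROOF. Let $c$ be the center and $r$ the radius. Put $a=(d-1)/2$ and $\kappa=2\pi r|\theta|=2\pi r|m|^2$. Slicing perpendicular to $\theta$ gives
$$\hat1_K(\theta)=v_{d-1}r^d\,e(\theta\cdot c)\int_{-1}^1(1-z)^a(1+z)^ae^{i\kappa z}dz,$$
where $v_{d-1}$ is the volume of the unit ball in $\mathbb R^{d-1}$. Move the contour to the vertical rays above $\pm1$. The integral becomes
$$\sum_\pm\mp i\,e^{\pm i\kappa}\int_0^\infty(\mp iy)^a(2\pm iy)^ae^{-\kappa y}\,dy .$$
Both $\theta\cdot c$ and $\kappa$ are quadratic forms in $m$. So $e(\theta\cdot c)$, $e^{\pm i\kappa}$ and, for $y>0$, $e^{-\kappa y}$ are atoms.

On $\Omega$, $y$ times the integrand is holomorphic and bounded by $|y|^{a+1}(2+|y|)^ae^{-\kappa|y|/2}$. Since $\kappa\ge2^{-\mathrm{poly}(L)}$ by (1), this gives (3). Lemma 4.4 completes the proof. □

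*Example 4.6.* For $d=3$ the formula reads
$$\hat1_K(\theta)=4\pi r^3e(\theta\cdot c)\,\frac{\sin\kappa-\kappa\cos\kappa}{\kappa^3}.$$
This function oscillates exponentially many times across $G$. All the oscillation is carried by the two atoms $e(\theta(m)\cdot c\pm r|m|^2)$, and only the powers of $\kappa$ need quadrature.

### 4.4 Segments and Circular Arcs

Let $d=2$ and identify the plane with $\mathbb C$, writing $u^\perp=iu$. If $\nu$ is the outward normal, the divergence theorem gives
$$\hat1_K(\theta)=\sum_{\text{edges }\gamma}E_\gamma(\theta),\qquad E_\gamma(\theta)=\frac1{2\pi i|\theta|^2}\int_\gamma(\theta\cdot\nu)\,e(\theta\cdot y)\,|dy| . \tag{4}$$

PROPOSITION 4.7. *For admissible $u$, the functions $1/(\theta\cdot u)$ and $\operatorname{sgn}(\theta\cdot u)$ are expandable.*

PROOF. The quadratic forms $q_\pm(m)=|\theta|\pm\theta\cdot u^\perp$ are nonnegative, and $q_+q_-=(\theta\cdot u)^2$. By (1) and Proposition 3.2, both are at least $R^{-O(1)}$ on $G$. The two functions equal $(\theta\cdot u)q_+^{-1}q_-^{-1}$ and $(\theta\cdot u)q_+^{-1/2}q_-^{-1/2}$. Apply Lemma 4.4. □

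THEOREM 4.8. *For every edge $\gamma$ of an $n$-bit planar region, $E_\gamma(\theta)$ is expandable.*

PROOF. For a segment from $p_0$ to $p_1$ with unit direction $u$,
$$E_\gamma(\theta)=\frac{(\theta\cdot\nu)\,\big(e(\theta\cdot p_1)-e(\theta\cdot p_0)\big)}{(2\pi i)^2\,|m|^4\,(\theta\cdot u)} .$$
This is expandable by Lemma 4.4 and Proposition 4.7.

For a full circle, $E_\gamma$ is the transform of the disk up to sign, and Theorem 4.5 applies. An arc of angle greater than $\pi$ is a full circle minus the complementary arc.

It remains to treat an arc $c+re^{i\varphi}$, $\varphi_0\le\varphi\le\varphi_1$, with $\varphi_1-\varphi_0\le\pi$. Put $u_j=e^{i\varphi_j}$, $\alpha_j=\varphi_j-\arg\theta$, and $\kappa=2\pi r|m|^2$. Then
$$E_\gamma(\theta)=\pm\frac{r\,e(\theta\cdot c)}{2\pi i|m|^2}\int_{\alpha_0}^{\alpha_1}\cos\alpha\;e^{i\kappa\cos\alpha}\,d\alpha .$$
The factor in front is expandable. To treat the integral, define for $b\in[-\kappa,\kappa]$
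$$H(b)=\frac1\kappa\int_b^{b+i\infty}\frac{z\,e^{iz}\,dz}{(\kappa-z)^{1/2}(\kappa+z)^{1/2}}
=\frac{ie^{ib}}\kappa\int_0^\infty\frac{(b+iy)\,e^{-y}\,dy}{(\kappa-b-iy)^{1/2}(\kappa+b+iy)^{1/2}} . \tag{5}$$
The first integrand is holomorphic in the upper half-plane, decays exponentially as $\operatorname{Im}z\to\infty$, and has integrable singularities at $\pm\kappa$. By Cauchy's theorem,
$$H(b)-H(b')=\frac1\kappa\int_b^{b'}\frac{ze^{iz}}{\sqrt{\kappa^2-z^2}}\,dz .$$
It follows that $\operatorname{sgn}(\sin\alpha)H(\kappa\cos\alpha)$ has derivative $\cos\alpha\,e^{i\kappa\cos\alpha}$ away from the multiples of $\pi$. It jumps by $2H(\kappa)$ at even multiples and by $-2H(-\kappa)$ at odd ones.

Let $\eta_j=\operatorname{sgn}\sin\alpha_j=-\operatorname{sgn}(\theta\cdot u_j^\perp)$. These signs are nonzero on $G$ by Proposition 3.2, and expandable by Proposition 4.7. The interval $[\alpha_0,\alpha_1]$ contains at most one multiple of $\pi$, and the signs determine whether it does and of which parity. Therefore
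$$\begin{aligned}\int_{\alpha_0}^{\alpha_1}\cos\alpha\;e^{i\kappa\cos\alpha}d\alpha={}&\eta_1H(\kappa\cos\alpha_1)-\eta_0H(\kappa\cos\alpha_0)\\&-\tfrac12(1-\eta_0)(1+\eta_1)H(\kappa)+\tfrac12(1+\eta_0)(1-\eta_1)H(-\kappa).\end{aligned}$$

Since $\kappa\cos\alpha_j=2\pi r\,\theta\cdot u_j$, each of the four arguments $b$ is a quadratic form in $m$, and the forms $\kappa\pm b$ are positive semidefinite. By Lemma 4.4(a), (b) and (d), the factor $ie^{ib}/\kappa$ is expandable, and so is the last integrand of (5) for rational $y>0$.

Finally we check (3). For $y\in\Omega$, the numbers $\kappa-b-iy$ and $\kappa+b+iy$ are not real, so the integrand is holomorphic. For real $a\ge0$ we have $|a\pm iy|\ge\cos(\pi/8)\max(a,|y|)$. One of $\kappa\pm b$ is at least $\kappa$. Hence $y$ times the integrand is bounded by
$$2(|y|/\kappa)^{1/2}(\kappa+|y|)\,e^{-|y|/2}.$$
As $R^{-O(1)}\le\kappa\le R^{O(1)}$ on $G$, Lemma 4.4(c) applies. □

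### 4.5 The Summation Algorithm

For a ball $K$, regarded as a single edge $\gamma$, set $E_\gamma=\hat1_K$. The following algorithm computes the contribution of one edge to (2).

EdgeSum($\gamma,S$)

1. Expand $J(m)^{1/2}E_\gamma(\theta(m))$ as $\sum_jc_jg_j(m)$, with error at most $2^{-t}/(4|I|)$ on $G$.
2. For each $j$, compute $T_j=\sum_{x\in\mathbb Z^d}\xi_x\,e^{-\pi|m_x|^2/R^2}g_j(m_x)$ within $2^{-t}/(4+4\sum_k|c_k|)$.
3. Return $\mu^{d/2}\sum_jc_jT_j$.

PROOF OF THEOREM 2.2(1). The function $J^{1/2}$ is a constant times $(m_1^2)^{(d-2)/4}(|m|^2)^{1/2}$, which is expandable by (1) and Lemma 4.4. By Theorems 4.5 and 4.8, Step 1 takes time $\mathrm{poly}(\ell)$. It changes the sum over $I$ by at most $2^{-t}/4$.

Step 2 extends the sum from $I$ to $\mathbb Z^d$, with $\xi_x$ given by the same formula. Outside $I$ we have $|m_x|\ge R^2$, and atoms are bounded by 1. The added terms contribute at most
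$$\Big(\sum_j|c_j|\Big)e^{-\pi R^2/2}\sum_{x\in\mathbb Z^d}e^{-\pi|m_x|^2/(2R^2)}\le2^{\mathrm{poly}(\ell)}e^{-4^\ell}.$$
This is below $2^{-t}/4$ when $C$ is large.

The substitution $y=x+\sigma$ writes $T_j$ as $e(\beta)\vartheta(\tau;\sigma,v)$, with rational data of polynomial length and $\operatorname{Im}\tau\succeq(\mu/R)^2\,\mathrm{Id}$. Lemma 4.1 evaluates it in polynomial time. These evaluations add error at most $2^{-t}/4$. Summing over the edges, using (4) in the plane, proves the claim. □

### 4.6 Disks on the Grid

The traditional formulation assigns a random variable to each point of $\mathbb Z^2$ and sums over the points of the region. We show that no generator achieves the AMS guarantee efficiently in that setting. The reduction imitates the folklore proof that finding a divisor in a given interval is hard.

We use the following consequence of [Harman and Lewis 2001]. For all sufficiently large $M$, every sector in the first quadrant of angle $\gamma\ge M^{-1/4}$ contains at least a constant times $M\gamma/\log M$ Gaussian primes of norm at most $M$.

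THEOREM 4.9. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm decides whether two disks $D,D'$, with rational centers and squared radii, contain the same points of $\mathbb Z^2$. In particular, none approximates $\sum_{x\in\mathbb Z^2}(1_D(x)-1_{D'}(x))^2$ within any finite factor.*

PROOF. We reduce from PARTITION: given positive integers $a_1,\dots,a_k$, decide whether some sum $\sum\pm a_j$ is zero. Put $A=2\sum a_j$ and $\gamma=1/(16kA)$. Let $M$ be the larger of $\gamma^{-4}$ and a suitable constant.

For each $j$ we find a Gaussian integer $z_j$ of prime norm with $|\arg z_j-a_j/A|\le2\gamma$. Consider the sector $a_j/A\le\arg z\le a_j/A+\gamma$, $|z|^2\le M$. Choose an integer real part uniformly in $[1,\sqrt M]$. Choose the imaginary part uniformly from $O(\gamma\sqrt M)$ consecutive integers covering that column of the sector. By the cited result, the trial gives a Gaussian prime of the sector with probability at least a constant over $\log M$. Such a prime lies off the axes, so its norm is prime. Primality and the relaxed angle condition can be certified in polynomial time.

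Let $h=\prod|z_j|^2$. By unique factorization, the Gaussian integers of norm $h$ are the products of a unit and one of $z_j,\bar z_j$ for each $j$. Their arguments are within $1/(8A)$ of $\sum\pm a_j/A$ plus a multiple of $\pi/2$, and $|\sum\pm a_j/A|\le1/2$. If a partition exists, one of them has $|\arg z|\le1/(8A)$. Otherwise all have $|\arg z|\ge7/(8A)$.

Choose a rational $c$ of polynomial length with
$$\sqrt h\cos\frac7{8A}<c<\sqrt h\cos\frac1{8A},$$
and define the disks
$$D=\{|z|^2\le h-\tfrac12\},\qquad D'=\Big\{|z|^2-h\le\frac{\operatorname{Re}z-c}{8h}\Big\}.$$
A grid point with $|z|^2\le h-1$ lies in both. A grid point with $|z|^2\ge h+1$ lies in neither, since then $|z|^2-h\ge|z|^2/(h+1)>|z|/(8h)$. A grid point with $|z|^2=h$ is outside $D$, and lies in $D'$ exactly when $\operatorname{Re}z\ge c$. So the disks differ on the grid exactly when a partition exists. □

## 5. SIZE OF JOIN USING AMS-SKETCHES

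By (2), our sketch is a sketch of the finite vector $\Phi f$. We bound its variance, and then show that $\Phi$ is nearly an isometry on all of $V_n$.

### 5.1 Variance

Like EH3, the family $\xi_x$ is not 4-wise independent, because third differences of a quadratic polynomial vanish. It does have the fourth moments that the estimator uses. This is the familiar 2-design property of quadratic phases [Klappenecker and Rötteler 2005]. [Bravyi and Gosset 2016] use the analogous property of stabilizer states to estimate norms.

LEMMA 5.1. *For $u,v\in\mathbb C^I$, the variable $Z'=(\sum u_x\xi_x)\overline{(\sum v_x\xi_x)}$ has mean $\langle u,v\rangle$, and*
$$E|Z'-\langle u,v\rangle|^2=\|u\|^2\|v\|^2-\sum_x|u_x|^2|v_x|^2 .$$

PROOF. Averaging over the $b_j$ shows that $E[\xi_x\bar\xi_y]$ is 1 for $x=y$ and 0 otherwise. This gives the mean.

Similarly, $E[\xi_x\xi_y\bar\xi_z\bar\xi_w]$ is 1 if
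$$x+y=z+w\quad\text{and}\quad xx^T+yy^T=zz^T+ww^T$$
hold modulo $W$, and is 0 otherwise. Since $W>4N^2$, these congruences are equalities. They imply $(x-y)(x-y)^T=(z-w)(z-w)^T$, so $x-y=\pm(z-w)$. Thus $(z,w)$ is $(x,y)$ or $(y,x)$. It follows that
$$E|Z'|^2=\|u\|^2\|v\|^2+|\langle u,v\rangle|^2-\sum_x|u_x|^2|v_x|^2 .\qquad\square$$

### 5.2 Expectation

We need the following fact [Basu et al. 2006, Chapter 13]. In fixed dimension, consider a set defined by strict inequalities on integer polynomials of bounded degree with $O(n)$-bit coefficients. Each of its connected components contains a point with $O(n)$-bit rational coordinates.

LEMMA 5.2. *For every $f\in V_n$,*
$$\|f\|_\infty^2\le2^{O(n)}\|f\|^2\qquad\text{and}\qquad\int_{|\theta|>R}|\hat f(\theta)|^2\,d\theta\le\frac{2^{O(n)}}R\|f\|^2 .$$

PROOF. The boundaries of all $n$-bit regions lie in a union $\Sigma$ of $2^{O(n)}$ lines, circles or spheres. Each is the zero set of an integer polynomial of degree at most 2 with $O(n)$-bit coefficients. The function $f$ is constant on each component of the complement of $\Sigma$, and vanishes outside $[0,1]^d$.

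Assume $f\neq0$, and take a component on which $|f|=\|f\|_\infty$. It contains an $O(n)$-bit rational point. At that point each defining polynomial is nonzero, and hence at least $2^{-O(n)}$ in absolute value. The gradients nearby are at most $2^{O(n)}$. So the component contains a ball of radius $2^{-O(n)}$, which proves the first bound.

Let $|h|\le1$. We can have $f(y+h)\ne f(y)$ only if $y\in[-1,2]^d$ and the segment from $y$ to $y+h$ meets $\Sigma$. Almost every line parallel to $h$ meets $\Sigma$ in at most $2^{O(n)}$ points. These $y$ therefore have measure at most $2^{O(n)}|h|$. By Plancherel's theorem and the first bound,
$$\int|\hat f(\theta)|^2\big(2-2\cos(2\pi h\cdot\theta)\big)d\theta=\|f(\cdot+h)-f\|^2\le2^{O(n)}|h|\,\|f\|^2 .$$
Average this over $h$ in the segment $[0,a]$ of the $j$th axis, where $a=\sqrt d/R$. The averaged multiplier is $2-2\sin(2\pi a\theta_j)/(2\pi a\theta_j)$. It is nonnegative, and it is at least 1 when $|\theta_j|\ge1/a$. Every $\theta$ with $|\theta|>R$ has such a coordinate, so summing over $j$ gives the second bound. □

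THEOREM 5.3. *For every $f\in V_n$, $\big|\|\Phi f\|^2-\|f\|^2\big|\le2^{-t}\|f\|^2$.*

PROOF. Let $Q=[-R^2,R^2)^d$ and
$$F(m)=J(m)\,e^{-2\pi|m|^2/R^2}\,|\hat f(\theta(m))|^2 .$$
Then $\|\Phi f\|^2=\mu^d\sum_{m\in G}F(m)$ is a Riemann sum for $\int_QF$.

Proposition 3.1 and Plancherel's theorem give $\int_QF\le\|f\|^2$. The cube $Q$ contains the set $|m|^2\le R$, which is the preimage of $|\theta|\le R$. On that set the Gaussian factor is at least $1-2\pi/R$. Lemma 5.2 therefore gives $\int_QF\ge(1-2^{O(n)}/R)\|f\|^2$.

Since $f$ is supported in the unit cube, $|\hat f|\le\|f\|$ and $|\nabla\hat f|\le2\pi\sqrt d\,\|f\|$. On $Q$, the function $J$ and its Lipschitz constant are $O(R^{2d})$, and the derivative of $\theta(m)$ is $O(R^2)$. Hence $F$ has Lipschitz constant $O(R^{2d+2})\|f\|^2$ on $Q$. The volume of $Q$ is $O(R^{2d})$, so the error of the Riemann sum is
$$O(\mu R^{4d+2})\|f\|^2=O(\|f\|^2/R).$$
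The total relative error is $2^{O(n)}/R$, which is at most $2^{-t}$ for large $C$. □

PROOF OF THEOREM 2.2(2). By (2) and Lemma 5.1, $E[Z]=\operatorname{Re}\langle\Phi f,\Phi g\rangle$ and $\operatorname{Var}(Z)\le\|\Phi f\|^2\|\Phi g\|^2$. Theorem 5.3 gives the variance bound.

The bias $\operatorname{Re}\langle\Phi f,\Phi g\rangle-\langle f,g\rangle$ is a symmetric bilinear form on the finite-dimensional space $V_n$. By Theorem 5.3 its eigenvalues lie in $[-2^{-t},2^{-t}]$, which gives the bound on the bias. □

### 5.3 Data Streams

COROLLARY 5.4. *Fix $d\ge2$ and let $0<\epsilon,\delta<1/2$. Consider streams of $n$-bit regions $K_j$, with $k_j$ edges and integer weights $c_j$ of either sign, such that $\sum|c_j|k_j\le U$ for a known $U$. Put $b=n+\log(U/\epsilon)$. There is a sketch of $O(\epsilon^{-2}b\log\frac1\delta)$ bits that is updated in time $\epsilon^{-2}\log\frac1\delta\cdot\mathrm{poly}(b)$ per edge, using $\mathrm{poly}(b)$ temporary memory. From the sketches of $f$ and $g$, built with the same seeds, one obtains with probability at least $1-\delta$ both $\|f\|^2$ within a factor $1\pm\epsilon$ and $\langle f,g\rangle$ within $\epsilon\|f\|\|g\|$.*

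PROOF. Take $t$ to be a large constant multiple of $b$. Keep $O(\epsilon^{-2}\log\frac1\delta)$ independent copies of $X$, rounding the contribution of each edge to $t$ fractional bits. Seeds and counters take $O(b)$ bits each. Every counter has total error $\eta=O(U2^{-t})$.

Since $f$ is integer-valued, Lemma 5.2 shows that either $f=0$ or $\|f\|\ge\lambda$, where $\lambda=2^{-O(n)}$. The same holds for $g$. Our choice of $t$ makes $\eta/\lambda$ smaller than any desired constant times $\epsilon$.

Suppose both functions are nonzero. The counter errors change $Z$ by $O(\eta/\lambda)\|f\|\|g\|$ in root mean square. By Theorem 2.2(2), an average of $O(\epsilon^{-2})$ copies has root mean square error at most $\epsilon\|f\|\|g\|/3$. Chebyshev's inequality and a median give the claim, with $g=f$ for the norm.

If $f=0$, its norm estimate is at most $\eta^2$. We therefore declare a function to be zero whenever that estimate is below $\lambda^2/4$, and return zero for the quantities involving it. □

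In particular, the area of the symmetric difference of two maps made of $n$-bit circular-arc polygons can be estimated with relative error in one pass. Up to factors polynomial in $b$, $1/\epsilon$ and $\log(1/\delta)$, the time is linear in the number of edges, even when the edges cross quadratically often.

## 6. CONCLUSIONS

We showed that fast range-summation extends to balls in any fixed dimension and to planar regions bounded by segments and circular arcs, with the accuracy of ordinary AMS-sketches. The regions have to be measured by volume: with grid counts, even comparing two disks is NP-hard under randomized reductions.

The result is asymptotic. The polynomial in the update time has a large degree, which we have not optimized, and we have not implemented the scheme. The method also depends on making all phases quadratic with a single substitution. We do not know whether general ellipses can be sketched in polylogarithmic time, or whether balls and polyhedra can share one sketch in dimension three.
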